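# A Cubic Law for Online-to-Batch Conversion through Smoothed Cutting Planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most guarantees for nonsmooth stochastic convex optimization, including the parameter-free ones, come from a regret bound and an online-to-batch conversion. This route is optimal in the classical geometries. We determine how much it can lose in an arbitrary one. For every norm and every symmetric convex set of competitors, if a randomized first-order method reaches error $\varepsilon$ with $n$ queries, then an online algorithm reaches average regret $16\varepsilon$ in $\tilde O(n^3/\varepsilon^2)$ rounds. The cube is necessary. We give geometries where, at fixed accuracy, every online algorithm needs $D$ steps, as does every deterministic method with exact gradients, while a new one-pass algorithm needs only $O(D^{1/3}\log D)$ stochastic gradients. Hence mirror descent, although nearly optimal for regret, can be polynomially suboptimal among stochastic gradient methods. It also follows that, at fixed accuracy, the largest possible gain from randomization in Lipschitz convex minimization is cubic, up to logarithmic factors.

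## 1 Introduction

The standard way to design a stochastic gradient method is to treat the gradients as if an adversary had chosen them. One proves a regret bound, averages the iterates, and obtains a convergence rate [5]. Orabona [17] followed this route to obtain optimal rates in a reproducing kernel Hilbert space (RKHS) without tuning a step size. His algorithm, PiSTOL, has many successors, including a reduction that works in every normed space [7].

The online side of this construction is well understood. Srebro, Sridharan and Tewari [19] proved that mirror descent with a suitable regularizer has nearly optimal regret in every geometry. They also observed that, in most if not all cases known to them, optimal regret, optimal gradient complexity and optimal sample complexity coincide. Sridharan [20] established the near-optimality of stochastic mirror descent in many geometries, but his upper and lower bounds do not match in general.

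Yet the adversarial model discards information. In optimization all the gradients belong to one convex function, fixed before the algorithm starts. We ask whether a method that sees only stochastic gradients can profit from this fact, and by how much.

This paper answers both questions: *at fixed accuracy, a stochastic gradient method can improve on the best online-to-batch conversion by a cube root, and no first-order method can improve on it by more, up to logarithmic factors.* The improvement comes from a new algorithm, Smoothed CUts with Batches and Acceleration (SCUBA). As far as we know, it also gives the first polynomial separation between deterministic and randomized methods for minimizing a single Lipschitz convex function with a first-order oracle.

Sec. 2 fixes the notation and Sec. 3 explains where the cube comes from. We describe SCUBA in Sec. 4 and state the complexity results in Sec. 5. Earlier work is discussed in Sec. 6 and the limits of the results in Sec. 7. The proofs are in the Appendix.

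## 2 Problem Setting and Definitions

A *geometry* consists of a norm $\|\cdot\|$ on $\mathbb R^d$ and a symmetric convex body $W$ contained in its unit ball. Let $G$ be the unit ball of the dual norm, so that $|\langle g,u\rangle|\le1$ for $g\in G$ and $u\in W$. In kernel learning, $W$ plays the role of the RKHS ball and $\|\cdot\|$ that of the supremum norm. The Euclidean norm is $\|\cdot\|_2$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

An *objective* is a convex function $F:\mathbb R^d\to\mathbb R$ that is 1-Lipschitz for $\|\cdot\|$. The *error* of a point $\hat x$ is $F(\hat x)-\min_WF$.

At a query $x$, an *exact oracle* returns $F(x)$ and a subgradient at $x$. A *stochastic oracle* returns a fresh random vector in $G$ whose law depends only on $x$ and whose mean lies in $\partial F(x)$. This covers one pass over IID convex Lipschitz losses, with one gradient per sample. Oracles and methods are Borel measurable. As in [17], queries are not confined to $W$. Our lower bounds also allow outputs outside $W$, while all our algorithms return points of $W$.

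We compare four quantities. The first three are the smallest numbers of queries that guarantee expected error at most $\varepsilon$ for every objective and every oracle of the given kind:

- $N_{\rm det}(\varepsilon)$, for deterministic methods with an exact oracle;
- $N_{\rm rand}(\varepsilon)$, for randomized methods with an exact oracle;
- $N_{\rm sto}(\varepsilon)$, for randomized methods with a stochastic oracle.

The fourth, $N_{\rm on}(\varepsilon)$, is the smallest $T\geq1$ for which an online algorithm, choosing $x_t\in\mathbb R^d$ as a function of $g_1,\dots,g_{t-1}$, guarantees
$$\sum_{t=1}^T\langle g_t,x_t-u\rangle\le\varepsilon T\qquad\text{for all }g_1,\dots,g_T\in G,\ u\in W.$$
Randomizing the plays does not help here, because the losses are linear. The definitions and the online-to-batch conversion give
$$N_{\rm rand}\le N_{\rm det}\le N_{\rm on},\qquad N_{\rm rand}\le N_{\rm sto}\le N_{\rm on}.\tag{1}$$

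Finally, with independent uniform signs $\sigma_i$, define
$$\mathrm{Rad}_b=\max_{g_1,\dots,g_b\in G}\ \mathbb E\max_{u\in W}\frac1b\sum_{i=1}^b\sigma_i\langle g_i,u\rangle .$$

## 3 A Gentle Start: Chains, Trees, and Random Queries

Lower bounds for nonsmooth optimization usually rely on a function of Nemirovski [14, 15] that reveals its linear pieces one at a time. Given $h_1,\dots,h_Q\in G$ and $0<\theta\le1/3$, define
$$F_j(x)=\max\big\{\|x\|-2,\ \langle h_1,x\rangle-7\theta,\ \dots,\ \langle h_j,x\rangle-7j\theta\big\}.\tag{2}$$
Each $F_j$ is an objective. Its *canonical oracle* returns the value and a subgradient of the first term that attains the maximum, using a fixed Borel selection for the norm.

**Lemma 1.** *Suppose that $|\langle h_i,x\rangle|\le\theta\|x\|$ for all $i\ge j$. Then the canonical oracles of $F_j$ and $F_Q$ give the same answer at $x$, and $F_Q(x)\ge-10j\theta$.*

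We apply the lemma to the *tree geometry of depth $D$*. Take the complete rooted tree of depth $D$ in which each internal node has $(80D)^D+1$ children, and use one coordinate for each node other than the root. Let $w_v$ be the indicator vector of the path from the root to $v$. Set
$$\|\cdot\|=\|\cdot\|_\infty,\qquad W=\operatorname{conv}\{\pm w_v\}.$$
Here $G$ is the $\ell_1$ ball, and $\|u\|_2\le\sqrt D$ on $W$.

Whatever a deterministic method has asked so far, the current node has two children that its queries barely distinguish. The difference of these two coordinates can serve as the next $h_j$. This yields the following bound.

**Proposition 1.** *In the tree geometry of depth $D$, $N_{\rm det}(1/4)\ge D$.*

The proposition applies to mirror descent with any regularizer and any deterministic rule for the step sizes. It applies equally to PiSTOL and its deterministic successors. It bounds their actual error, so a sharper analysis cannot remove the obstruction.

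Random queries change the picture. Informally, suppose that we add small independent noise to every coordinate of the query. Two siblings chosen in advance no longer look alike, so a deep piece of (2) can become active. Its gradient identifies a deep node, and with it the entire path above that node.

To resist the noise, each $h_j$ can be averaged over $m$ levels, which reduces its fluctuation to $\theta\approx m^{-1/2}$. A chain of length $Q$ then needs $Q\theta\lesssim1$ and $Qm\le D$, so $Q\approx D^{1/3}$. We will show that this defense is available in every geometry, and that on the tree no convex function does substantially better.

## 4 SCUBA: Smoothed CUts with Batches and Acceleration

The algorithm uses a bound $R$ and a random vector $\xi$ with a density $p$ such that
$$\max_{u\in W}\|u\|_2\le R,\qquad \mathbb E\|\xi\|\le1,\qquad\int|p(x-v)-p(x)|\,dx\le\kappa\|v\|_2\quad\text{for all }v.\tag{3}$$
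A rescaled Gaussian satisfies (3), for some $\kappa$, in every geometry. For the supremum norm, a bounded distribution gives $\kappa=\pi$ in every dimension (Lemma 4).

---
**Algorithm 1: SCUBA**

**Parameters:** number of rounds $T$, batch size $b$.

**Initialize:** $y_0=z_0=0$, $\ \tau=4\sqrt{\kappa R}\,T^{-3/4}$, $\ \mu=16\kappa/(\tau RT^{3/2})$.

**For** $t=1,\dots,T$:

1. Set $\eta_t=4/(t+3)$ and $x_t=(1-\eta_t)y_{t-1}+\eta_tz_{t-1}$.
2. For $i=1,\dots,b$, draw independent $\xi_i,\xi_i'\sim p$ and $U_i\sim{\rm Unif}[0,1]$. Receive $g_i$ at $x_t+\tau\xi_i$ and $g_i'$ at $U_ix_t+\tau\xi_i'$.
3. Form the cut $\hat\ell_t(u)=\frac1b\sum_{i=1}^b\big[\langle g_i',x_t\rangle+\langle g_i,u-x_t\rangle\big]$.
4. Let $z_t$ minimize $\Phi_t(u)=\max_{s\le t}\hat\ell_s(u)+\frac\mu2\|u\|_2^2$ over $W$.
5. Set $y_t=(1-\eta_t)y_{t-1}+\eta_tz_t$.

**Return** $y_T$.

---

The vectors $g_i'$ estimate a difference of function values by integrating the gradient along a segment. Thus SCUBA needs only gradients.

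**Theorem 1.** *Under (3), for every objective and every stochastic oracle, SCUBA makes $2bT$ queries and satisfies*
$$\mathbb E F(y_T)-\min_WF\le\frac{18\sqrt{\kappa R}}{T^{3/4}}+4\,\mathrm{Rad}_b+10\sqrt{\frac{\ln(eT)}b}.$$

Two features produce this bound. First, the curvature of the smoothed objective along $v$ is controlled by the product $\|v\|_2\|v\|$. We therefore pay only for the first power of the Euclidean movement of $z_t$, and at fixed accuracy $O((\kappa R)^{2/3})$ rounds suffice.

Second, the models $\Phi_t$ increase with $t$ however noisy the cuts are. This monotonicity controls the movement of $z_t$, so each cut only needs to be accurate as a function on $W$. The batch size is then governed by the ordinary Rademacher complexity, and $R$ never multiplies the noise.

## 5 Complexity Results: The Cubic Law

We first bound the possible improvement over online learning. The bound holds even for exact oracles and for methods that submit their queries in parallel rounds.

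**Theorem 2.** *Consider any geometry and $0<\varepsilon\le1/16$. Suppose that a randomized method uses $k$ rounds of at most $M\geq 1$ queries each, and has expected error at most $\varepsilon$ for every objective and every exact oracle. Then*
$$N_{\rm on}(16\varepsilon)\le\frac{C(k+1)^3}{\varepsilon^2}\ln\frac{M(k+1)}\varepsilon .$$
*In particular, this holds with $M=1$ and $k=N_{\rm rand}(\varepsilon)$ or $k=N_{\rm sto}(\varepsilon)$. The same bound holds for $N_{\rm det}(16\varepsilon)$.*

The constant depends neither on the dimension nor on the norm. The exponent of $\varepsilon$ cannot be reduced: on the interval $[-1,1]$, bisection uses $O(\ln(1/\varepsilon))$ queries, while $N_{\rm on}(\varepsilon)$ has order $\varepsilon^{-2}$. Our main result shows that the exponent of $k$ cannot be reduced either, even by a method that sees only stochastic gradients.

**Theorem 3.** *In the tree geometry of depth $D\ge2$, for $0<\varepsilon\le1/4$,*
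$$D\le N_{\rm det}(\varepsilon)\le N_{\rm on}(\varepsilon)\le\lceil D/\varepsilon^2\rceil,\qquad N_{\rm sto}(\varepsilon)\le C\,D^{1/3}\varepsilon^{-10/3}\ln(D/\varepsilon).$$
*If $\varepsilon\le1/64$, then also $N_{\rm sto}(\varepsilon)\ge N_{\rm rand}(\varepsilon)\ge c(D/\ln D)^{1/3}-1$.*

Ignoring logarithms and constant factors in the accuracy, at fixed accuracy every geometry therefore satisfies
$$N_{\rm on}^{1/3}\lesssim N_{\rm sto}\le N_{\rm on},\qquad N_{\rm det}^{1/3}\lesssim N_{\rm rand}\le N_{\rm det},$$
and the tree attains both lower bounds.

The separation survives if queries must be feasible. In the proof of Theorem 3, all queries lie in $W'=W+(\varepsilon/9)[-1,1]^d$. Replacing $W$ by $W'$ preserves the lower bounds and adds at most $\varepsilon/9$ to the errors.

By combining trees at different scales, we obtain a single geometry in which the exponents of the convergence rates differ. The definitions of Sec. 2 apply unchanged to the sequence space $c_0$ with the supremum norm.

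**Corollary 1.** *For every $q>4$ there is a closed symmetric convex subset $W$ of the unit ball of $c_0$ such that, as $\varepsilon\to0$, both $N_{\rm det}(\varepsilon)$ and $N_{\rm on}(\varepsilon)$ are $\Theta(\varepsilon^{-q})$, while*
$$N_{\rm sto}(\varepsilon)=O\big(\varepsilon^{-(q+8)/3}\ln(1/\varepsilon)\big),\qquad N_{\rm rand}(\varepsilon)=\Omega\big(\varepsilon^{-q/3}/\ln^{1/3}(1/\varepsilon)\big).$$
*The implicit constants depend only on $q$.*

For example, with $q=16$ the best deterministic method converges at rate $n^{-1/16}$ with exact gradients. SCUBA converges at rate $\tilde O(n^{-1/8})$ with noisy ones.

## 6 Related Work

Mirror descent and its optimality on $\ell_p$ balls are due to Nemirovski and Yudin [15]. Further stochastic lower bounds appear in [1], and matching lower bounds for randomized methods in [2]. Randomization is known to help for finite sums with component oracles [21], which is a different model from ours.

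The closest work on general geometries is [19, 20], which builds on the characterization of regret in [18]. The statistical lower bounds in [20] use the ordinary Rademacher complexity, whereas regret is governed by its sequential version. Theorem 2 bounds the oracle complexity directly by the sequential quantity. Theorem 3 shows that the loss in this step is unavoidable. Carmon, Livni and Yehudayoff [4] bound the sample complexity of empirical risk minimization for general norms. Their learner has full access to each sampled loss, so their result does not bound the number of gradients.

The function (2) and the argument of Lemma 1 come from Nemirovski's lower bound for parallel optimization [14], generalized by Diakonikolas and Guzmán [8]. Nemirovski's bound of about $d^{1/3}$ rounds on the cube is the model for Theorem 2. These constructions use independent pieces. We extract the pieces from an arbitrary online adversary, by conditioning on a rare event and recentering.

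SCUBA combines randomized smoothing [9] with a regularized form of Kelley's model [12]. Its acceleration follows the bundle-level methods of Lan [13]. Estimating gradients only in the norm induced by the domain is a theme of statistical query algorithms [10]. Cube-root bounds on the number of *rounds* are known from Bubeck et al. [3] and, for the supremum norm, from Chakrabarty et al. [6]. Those methods allow polynomially many queries per round. Theorem 1 needs only logarithmically many on the tree at fixed accuracy, which turns a saving in rounds into a saving in queries.

Guzmán [11] raised the question of oracle complexity when the domain and the regularity are measured in different $\ell_p$ norms. We recall, but have not rechecked, a 2026 preprint of Martínez-Rubio, Bullins, Guzmán and Molina that improves on mirror descent there with exact oracles. Related work of that line uses slowly moving centers of nested sets, and our movement bound is similar in spirit. In those geometries stochastic mirror descent remains nearly optimal [20].

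Finally, Theorem 2 resembles Nisan's cubic relation between deterministic and randomized decision trees [16], although the proofs are unrelated.

## 7 Discussion

We have determined the worst-case cost of designing stochastic methods through regret bounds. At fixed accuracy it is a cube. In particular, a family of geometries admits a dimension-free first-order method exactly when it admits a dimension-free online algorithm, and polynomial complexity in one model implies polynomial complexity in the other.

The results have limits. They count oracle calls, and we make no claim about the cost of drawing $\xi$ or of step 4. The full cubic gap uses exponential dimension, although Appendix A gives a smaller polynomial gap in polynomial dimension. In our examples $W$ is smaller than the unit ball of the Lipschitz norm. They do not affect the optimality of PiSTOL in an RKHS.

We have also not found the sharp joint dependence on the geometry and the accuracy. The exponent of $N_{\rm sto}$ in Corollary 1 is only located between $q/3$ and $(q+8)/3$. We do not know whether the factor $\varepsilon^{-2}$ in Theorem 2 can be removed when $k=N_{\rm sto}(\varepsilon)$.

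## References

[1] A. Agarwal, P. Bartlett, P. Ravikumar, M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory*, 2012.

[2] G. Braun, C. Guzmán, S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inf. Theory*, 2017.

[3] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

[4] D. Carmon, R. Livni, A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398.

[5] N. Cesa-Bianchi, A. Conconi, C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Trans. Inf. Theory*, 2004.

[6] D. Chakrabarty, A. Graur, H. Jiang, A. Sidford. Parallel submodular function minimization. *NeurIPS*, 2023.

[7] A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.

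[8] J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. *COLT*, 2019.

[9] J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 2012.

[10] V. Feldman, C. Guzmán, S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017.

[11] C. Guzmán. Open problem: The oracle complexity of smooth convex optimization in nonstandard settings. *COLT*, 2015.

[12] J. E. Kelley. The cutting-plane method for solving convex programs. *J. SIAM*, 1960.

[13] G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.*, 2015.

[14] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

[15] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

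[16] N. Nisan. CREW PRAMs and decision trees. *SIAM J. Comput.*, 1991.

[17] F. Orabona. Simultaneous model selection and optimization through parameter-free stochastic learning. arXiv:1406.3816.

[18] A. Rakhlin, K. Sridharan, A. Tewari. Online learning: Random averages, combinatorial parameters, and learnability. *NIPS*, 2010.

[19] N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. *NIPS*, 2011. arXiv:1107.4080.

[20] K. Sridharan. *Learning from an Optimization Viewpoint*. PhD thesis. arXiv:1204.4145.

[21] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

## Appendix A. A Separation in Polynomial Dimension

A random embedding of a binary tree keeps part of the gap.

**Theorem 4.** *For every $D\ge2$ there is a geometry of dimension at most $CD^2$ in which $N_{\rm on}(1/8)>D$ and $N_{\rm sto}(1/8)\le CD^{2/3}\ln D$.*

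## Appendix B. Proofs

### B.1 Proof of Lemma 1

Suppose first that $\|x\|\le3$. For $i>j$,
$$\langle h_i,x\rangle-7i\theta\le-4\theta-7j\theta<-3\theta-7j\theta\le\langle h_j,x\rangle-7j\theta .$$
The last expression is at least $-10j\theta$.

If $\|x\|>3$, every term with $i>j$ is at most $\theta\|x\|\le\|x\|/3<\|x\|-2$, and $F_Q(x)>1$.

In both cases the terms with $i>j$ lie strictly below $F_j(x)$, so the two oracles agree. ∎

### B.2 Proof of Proposition 1

Consider a deterministic method with at most $D-1$ queries. Add dummy queries so that there are exactly $D-1$, and call the output $x_D$. Set $Q=D$ and $\theta=1/(80D)$, and let $v_0$ be the root.

After receiving $x_j$, split $[-\|x_i\|,\|x_i\|]$ into $80D$ equal intervals for each nonzero $x_i$ with $i\le j$. The node $v_{j-1}$ has more than $(80D)^D$ children. Hence two distinct children $v_j,v_j'$ satisfy
$$|x_i(v_j)-x_i(v_j')|\le2\theta\|x_i\|\qquad\text{for all }i\le j.$$
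Put $h_j=(e_{v_j'}-e_{v_j})/2\in G$, where $e_v$ is a coordinate vector, and answer with the canonical oracle of $F_j$.

By construction, $|\langle h_i,x_j\rangle|\le\theta\|x_j\|$ whenever $i\ge j$. By Lemma 1, all the answers are those of $F_D$, and $F_D(x_D)\ge-1/8$.

The path to $v_D$ contains every $v_j$ and no $v_j'$. Thus $F_D(w_{v_D})\le-1/2$, and the error is at least $3/8$. ∎

### B.3 Proof of Theorem 1

Let $\tilde F(x)=\mathbb EF(x+\tau\xi)$. This function is convex and $|\tilde F-F|\le\tau$. Subtracting a constant from $F$, we may assume that $\tilde F(0)=0$. Let $\bar g(x)$ denote the mean answer of the oracle at $x$. We need two lemmas.

**Lemma 2.** *The function $\tilde F$ is differentiable, $\nabla\tilde F(x)=\mathbb E\,\bar g(x+\tau\xi)$, and*
$$\tilde F(x+v)\le\tilde F(x)+\langle\nabla\tilde F(x),v\rangle+\frac\kappa{2\tau}\|v\|_2\|v\| .$$

*Proof.* Averaging the subgradient inequality shows that $H(x)=\mathbb E\,\bar g(x+\tau\xi)$ is a subgradient of $\tilde F$ at $x$. By (3), the densities of $x+\tau\xi$ and $y+\tau\xi$ have $L^1$ distance at most $\kappa\|x-y\|_2/\tau$. Since $|\langle\bar g,v\rangle|\le\|v\|$,
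$$|\langle H(x)-H(y),v\rangle|\le\frac\kappa\tau\|x-y\|_2\|v\|.$$
So $H$ is a continuous selection of subgradients, and is therefore the gradient. Integrating the last inequality along the segment from $x$ to $x+v$ gives the claim. ∎

Define the exact cut and the errors of the estimated cuts by
$$\ell_t(u)=\tilde F(x_t)+\langle\nabla\tilde F(x_t),u-x_t\rangle,\qquad \delta_t=\max_{u\in W}|\hat\ell_t(u)-\ell_t(u)|,\qquad \delta=\max_{t\le T}\delta_t .$$
By convexity, $\ell_t\le\tilde F$. All the points $x_t,y_t,z_t$ belong to $W$.

**Lemma 3.** $\ \mathbb E\,\delta\le2\,\mathrm{Rad}_b+5\sqrt{\ln(eT)/b}$.

*Proof.* Condition on the rounds before $t$. By Lemma 2, $\mathbb Eg_i=\nabla\tilde F(x_t)$ and
$$\mathbb E\langle g_i',x_t\rangle=\int_0^1\langle\nabla\tilde F(sx_t),x_t\rangle\,ds=\tilde F(x_t).$$
Hence $\mathbb E\hat\ell_t=\ell_t$.

The constant term of $\hat\ell_t$ averages $b$ independent variables in $[-2,2]$, so its expected deviation is at most $2/\sqrt b$. By symmetrization and the symmetry of $W$, the expected uniform deviation of the linear term is at most $2\,\mathrm{Rad}_b$.

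Each summand of $\hat\ell_t(u)$ lies in $[-3,3]$. Changing one pair $(g_i,g_i')$ therefore changes $\delta_t$ by at most $6/b$. By McDiarmid's inequality, $\delta_t$ minus its conditional mean is sub-Gaussian with variance proxy $9/b$. The maximal inequality for $T$ such variables gives
$$\mathbb E\,\delta\le2\,\mathrm{Rad}_b+\frac{2+3\sqrt{2\ln T}}{\sqrt b}.$$
By Cauchy–Schwarz, the numerator is at most $5\sqrt{\ln(eT)}$. ∎

*Proof of Theorem 1.* Put $\phi_t=\Phi_t(z_t)$ and $s_t=\|z_t-z_{t-1}\|_2$. For $t\ge2$ we have $\Phi_t\ge\Phi_{t-1}$, and $z_{t-1}$ minimizes the $\mu$-strongly convex function $\Phi_{t-1}$ over $W$. Thus
$$\phi_t-\phi_{t-1}\ge\frac\mu2s_t^2.\tag{4}$$

We have $y_t-x_t=\eta_t(z_t-z_{t-1})$ and $\|z_t-z_{t-1}\|\le2$. Also, $\ell_t(z_t)\le\hat\ell_t(z_t)+\delta\le\phi_t+\delta$. Lemma 2 now gives
$$\tilde F(y_t)\le\ell_t(y_t)+\frac\kappa\tau\eta_t^2s_t\le(1-\eta_t)\tilde F(y_{t-1})+\eta_t(\phi_t+\delta)+\frac\kappa\tau\eta_t^2s_t .$$

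Let $A_t=t(t+1)(t+2)(t+3)$, so that $A_0=0$ and $A_t(1-\eta_t)=A_{t-1}$. Multiply the last inequality by $A_t$ and sum over $t$. Summation by parts gives
$$\sum_{t=1}^T(A_t-A_{t-1})\phi_t=A_T\phi_T-\sum_{t=2}^TA_{t-1}(\phi_t-\phi_{t-1}).$$
Using (4), $A_1\eta_1^2=24$ and $s_1\le R$, we obtain
$$A_T\big(\tilde F(y_T)-\phi_T-\delta\big)\le\frac{24\kappa R}\tau+\sum_{t=2}^T\Big(\frac\kappa\tau A_t\eta_t^2s_t-\frac\mu2A_{t-1}s_t^2\Big).$$
Maximizing over $s_t$, each summand is at most
$$\frac{\kappa^2(A_t\eta_t^2)^2}{2\mu\tau^2A_{t-1}}=\frac{128\kappa^2}{\mu\tau^2}\cdot\frac{t(t+1)(t+2)}{(t-1)(t+3)^2}\le\frac{128\kappa^2}{\mu\tau^2}.$$
The last step holds because the denominator exceeds the numerator by $2t^2+t-9>0$.

For every $u\in W$, $\phi_T\le\Phi_T(u)\le\tilde F(u)+\delta+\mu R^2/2$. Since $A_T\ge T^4$,
$$F(y_T)-F(u)\le2\tau+2\delta+\frac{\mu R^2}2+\frac{128\kappa^2}{\mu\tau^2T^3}+\frac{24\kappa R}{\tau T^4}.$$
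With the chosen $\mu$, the last three terms sum to at most $40\kappa R/(\tau T^{3/2})$. With the chosen $\tau$, this quantity plus $2\tau$ equals $18\sqrt{\kappa R}\,T^{-3/4}$. Lemma 3 completes the proof. ∎

### B.4 Proof of Theorem 2

We use one known result, from [18] and stated in this form in [19, Sec. 4]. The minimax regret over $T$ rounds, for deterministic algorithms playing in $W$ against gradients in $G$, is at most
$$2\sup\ \mathbb E\max_{u\in W}\sum_{t=1}^T\sigma_t\langle g_t,u\rangle.\tag{5}$$
Here the $\sigma_t$ are independent uniform signs, and the supremum is over maps $g_t=g_t(\sigma_1,\dots,\sigma_{t-1})\in G$. It is attained, by compactness.

Set
$$Q=k+1,\quad\theta=\frac\varepsilon{80Q},\quad L=\ln\frac{MQ}\varepsilon,\quad m=\Big\lceil\frac{C_0Q^2L}{\varepsilon^2}\Big\rceil,\quad T=Qm.$$
We have $L>1$ and $\ln T\le\ln(2C_0)+4L$. Hence a sufficiently large absolute constant $C_0$ ensures
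$$\varepsilon m\ge2,\qquad2\ln\frac{T^{2Q}}\varepsilon\le\frac{\varepsilon^2m}{16},\qquad2MQ^2e^{-2m\theta^2}\le\frac\varepsilon{16}.\tag{6}$$
Suppose that $N_{\rm on}(16\varepsilon)>T$. We construct a random objective on which the given method has expected error above $\varepsilon$.

**Step 1: selecting blocks.** By (5), there are maps $g_t$ for which $X=\max_{u\in W}\sum_t\sigma_t\langle g_t,u\rangle$ has mean at least $8\varepsilon T$. Since $X\le T$, the event $X\ge7\varepsilon T$ has probability at least $\varepsilon$. Let $u_\sigma$ attain the maximum, and put $a_t=\sigma_t\langle g_t,u_\sigma\rangle\in[-1,1]$.

On that event, scan $1,\dots,T$ and close the current interval as soon as its sum of the $a_t$ reaches $3\varepsilon m$. Each closed interval, and the final remainder, has sum below $3\varepsilon m+1\le3.5\,\varepsilon m$. If $r$ intervals are closed, then $7\varepsilon Qm<3.5\,\varepsilon m(r+1)$, so $r\ge2Q$. Fewer than $Q$ of these intervals are longer than $m$. Keep the first $Q$ that have length at most $m$.

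There are at most $T^{2Q}$ possible lists of $Q$ intervals. Consequently there are *fixed* disjoint intervals $I_1<\dots<I_Q$ of length at most $m$, and an event $E$ with $\mathbb P(E)\ge\varepsilon T^{-2Q}$, on which
$$\sum_{t\in I_j}a_t\ge3\varepsilon m\qquad\text{for all }j\le Q.\tag{7}$$

**Step 2: recentering.** From now on, draw $\sigma$ from $\mathbb P'=\mathbb P(\cdot\mid E)$. Write $\mathbb E'$ for the corresponding expectation, and let $\nu_t=\mathbb E'[\sigma_t\mid\sigma_1,\dots,\sigma_{t-1}]$. The chain rule for relative entropy, Pinsker's inequality and (6) give
$$\mathbb E'\sum_{t=1}^T\nu_t^2\le2\,{\rm KL}(\mathbb P'\|\mathbb P)=2\ln\frac1{\mathbb P(E)}\le\frac{\varepsilon^2m}{16}.\tag{8}$$
Define
$$h_j=-\frac1{2m}\sum_{t\in I_j}(\sigma_t-\nu_t)g_t .$$
The absolute values of the coefficients sum to at most one, so $h_j\in G$. Let $F=F_Q$ be the function (2), with its canonical oracle.

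**Step 3: the minimum is low.** By (7) and Cauchy–Schwarz, for every $j$,
$$\langle h_j,u_\sigma\rangle\le-\frac{3\varepsilon}2+\frac12\Big(\frac1m\sum_{t=1}^T\nu_t^2\Big)^{1/2}.$$
The term $\|u_\sigma\|-2\le-1$ satisfies the same bound. Jensen's inequality and (8) yield
$$\mathbb E'\min_WF\le-\frac{3\varepsilon}2+\frac\varepsilon8=-\frac{11\varepsilon}8.\tag{9}$$

**Step 4: the method does not find it.** Fix the random seed of the method, and regard its output as the only query of round $Q$. Consider an auxiliary run in which round $j$ is answered by the canonical oracle of $F_j$. In this run, a query $x$ of round $j$ depends only on $h_1,\dots,h_{j-1}$. It is therefore determined by the signs that precede $I_j$.

Condition on those signs and take $i\ge j$. Then $\langle h_i,x\rangle$ is a sum of at most $m$ martingale differences under $\mathbb P'$. Each lies in a predictable interval of length at most $\|x\|/m$. By the Azuma–Hoeffding inequality,
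$$\mathbb P'\big(|\langle h_i,x\rangle|>\theta\|x\|\big)\le2e^{-2m\theta^2}.$$
There are at most $MQ^2$ pairs of a query and an index $i$. By (6), with probability at least $1-\varepsilon/16$, every query of every round $j$ satisfies the hypothesis of Lemma 1 for that $j$.

On this event, induction on the rounds shows that the true run on $F$ coincides with the auxiliary run. Its output then satisfies $F(\hat x)\ge-10Q\theta=-\varepsilon/8$. Outside the event, we still have $F(\hat x)\ge-2$. Hence $\mathbb E'F(\hat x)\ge-\varepsilon/4$.

Averaging over the seed and using (9), the expected error is at least $9\varepsilon/8$. Some fixed $\sigma$ therefore contradicts the guarantee of the method. So $N_{\rm on}(16\varepsilon)\le Qm$, and (1) gives the statement about $N_{\rm det}$. ∎

### B.5 Proof of Theorem 3

We first compute the two quantities that enter Theorem 1.

**Lemma 4.** *For the supremum norm on $\mathbb R^d$, the density $p(x)=\prod_i\cos^2(\pi x_i/2)$ on $[-1,1]^d$ satisfies the last two conditions of (3) with $\kappa=\pi$.*

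*Proof.* Clearly $\|\xi\|_\infty\le1$. Extended by zero, $p$ is continuously differentiable. Let $\psi(s)=-\pi\tan(\pi s/2)$. The variables $\psi(\xi_i)$ are independent and centered, with variance $\pi^2\int_{-1}^1\sin^2(\pi s/2)\,ds=\pi^2$. Hence
$$\int|p(x-v)-p(x)|\,dx\le\int|\langle\nabla p(x),v\rangle|\,dx=\mathbb E\Big|\sum_iv_i\psi(\xi_i)\Big|\le\pi\|v\|_2.\qquad∎$$

**Lemma 5.** *Consider a finite forest of rooted trees with the supremum norm. Let $W=\operatorname{conv}\{\pm\gamma_vw_v\}$, where $\gamma_v\in(0,1]$ is constant on each tree. Then $\mathrm{Rad}_b\le\sqrt{2\ln(2b+1)/b}$.*

*Proof.* The expectation defining $\mathrm{Rad}_b$ is convex in each $g_i$. We may therefore take $g_i=\pm e_{t_i}$, and absorb the signs into the $\sigma_i$.

The vector $(\gamma_vw_v(t_i))_{i\le b}$ is either zero or determined by the deepest $t_i$ on the path to $v$. Counting both signs, there are at most $2b+1$ such vectors, each of Euclidean norm at most $\sqrt b$. Massart's finite class lemma gives the bound. ∎

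*Proof of Theorem 3.* Proposition 1 and (1) give $D\le N_{\rm det}\le N_{\rm on}$. Since $\|g\|_2\le1$ on $G$ and $\|u\|_2\le\sqrt D$ on $W$, projected online gradient descent started at zero has regret at most $\sqrt{DT}$. This bounds $N_{\rm on}$.

Next, apply Theorem 1 with $R=\sqrt D$, $\kappa=\pi$ and
$$T=\big\lceil(36^2\kappa R/\varepsilon^2)^{2/3}\big\rceil,\qquad b=\big\lceil C\varepsilon^{-2}\ln(T/\varepsilon)\big\rceil.\tag{10}$$
The first term of its bound is at most $\varepsilon/2$, and $\tau\le\varepsilon/9$. By Lemma 5, the other two terms sum to at most $\varepsilon/2$ when $C$ is large enough. The number of queries is $2bT\le CD^{1/3}\varepsilon^{-10/3}\ln(D/\varepsilon)$.

Finally, let $k=N_{\rm rand}(1/64)$. Theorem 2 gives
$$D\le N_{\rm on}(1/4)\le C(k+1)^3\ln(64(k+1)).$$
Either $k+1\ge D$, or the logarithm is at most $C\ln D$. In both cases $k+1\ge c(D/\ln D)^{1/3}$. ∎

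### B.6 Proof of Corollary 1

Index the coordinates of $c_0$ by the non-root nodes of disjoint trees as in Sec. 3, of depths $D_j=\lceil2^{jq}\rceil$ for $j\ge1$. Let $W$ be the closed convex hull of the vectors $\pm2^{-j}w_v$, with $v$ in tree $j$.

**Upper bounds.** Let $J$ be the smallest integer with $2^{-J}\le\varepsilon/2$. Setting the coordinates of all trees after $J$ to zero maps $W$ into itself and moves each point by at most $\varepsilon/2$. It therefore suffices to reach accuracy $\varepsilon/2$ on the first $J$ trees, restricting the gradients to their coordinates.

The resulting geometry is finite dimensional, with $R=\max_{j\le J}2^{-j}\sqrt{D_j}=O(\varepsilon^{1-q/2})$. Online gradient descent needs $O(R^2/\varepsilon^2)=O(\varepsilon^{-q})$ rounds. By Lemmas 4 and 5 and the choice (10), SCUBA needs $T=O(\varepsilon^{-(q+2)/3})$ and $b=O(\varepsilon^{-2}\ln(1/\varepsilon))$.

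**Lower bounds.** For small $\varepsilon$, choose $j$ with $1/128<2^j\varepsilon\le1/64$. Let $P_j$ be the restriction to the coordinates of tree $j$. An objective $f$ for that tree defines the 1-Lipschitz objective $F(x)=2^{-j}f(2^jP_jx)$ on $c_0$. One query to $f$ simulates one query to $F$.

The set $2^jP_jW$ is exactly the competitor set of the tree. Thus error $\varepsilon$ for $F$ gives error at most $1/64$ for $f$. Theorem 3, with $D_j=\Theta(\varepsilon^{-q})$, gives the lower bounds. ∎

### B.7 Proof of Theorem 4

Take a binary tree of depth $D$, and write $t\preceq v$ if the non-root node $t$ lies on the path to $v$. Give the non-root nodes independent uniform vectors $a_t\in\{\pm d^{-1/2}\}^d$. Put $\tilde w_v=\sum_{t\preceq v}a_t$ and $\beta=1/64$.

Conditionally on $a_t$, the difference $\langle a_t,\tilde w_v\rangle-\mathbf 1(t\preceq v)$ is a sum of at most $Dd$ independent signs divided by $d$. By Hoeffding's inequality, it exceeds $\beta$ in absolute value with probability at most $2e^{-\beta^2d/(2D)}$. There are fewer than $4^{D+1}$ pairs $(t,v)$. For $d=\lceil CD^2\rceil$, we can therefore fix vectors such that
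$$|\langle a_t,\tilde w_v\rangle-\mathbf 1(t\preceq v)|\le\beta\qquad\text{for all }t,v.\tag{11}$$

Work in the span of the $a_t$, which is also the span of the $\tilde w_v$. Set
$$\|x\|=\max_t|\langle a_t,x\rangle|,\qquad W=\operatorname{conv}\{\pm\tilde w_v/2\}.$$
By (11) this is a geometry, and $G=\operatorname{conv}\{\pm a_t\}$.

**Online algorithms.** Start at the root. After each play $x$, name the two children of the current node $v,v'$ so that $g=(a_{v'}-a_v)/2$ satisfies $\langle g,x\rangle\ge0$. Answer $g$ and move to $v$.

After $T\le D$ rounds, take $u=\tilde w_v/2$ for the last node $v$. By (11), every answer satisfies $\langle g,u\rangle\le-(1-2\beta)/4<-1/8$. The regret exceeds $T/8$, so $N_{\rm on}(1/8)>D$.

**SCUBA.** By (11), $\|\tilde w_v\|_2^2=\sum_{t\preceq v}\langle a_t,\tilde w_v\rangle\le(1+\beta)D$, so we may take $R=\sqrt D$.

Let $\xi$ be a standard Gaussian vector in the span, divided by $\kappa=\sqrt{2(D+2)\ln2}$. The Gaussian maximal inequality gives $\mathbb E\|\xi\|\le1$. Moreover, $\int|\langle\nabla p,v\rangle|\le\kappa\|v\|_2$, so (3) holds.

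The counting argument of Lemma 5, together with (11), gives $\mathrm{Rad}_b\le\beta/2+\sqrt{2\ln(2b+1)/b}$. The constant part contributes $1/32$ to the bound of Theorem 1. Since $\kappa R\le CD$, the choices $T=\lceil CD^{2/3}\rceil$ and $b=\lceil C\ln(eT)\rceil$ make the remaining terms sum to at most $3/32$. Hence $N_{\rm sto}(1/8)\le2bT\le CD^{2/3}\ln D$. ∎
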